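\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}

\title{Loss and Retention of the Green Wave in\\ On-line IPA Tuning of a Cycle Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a gradient algorithm driven by Infinitesimal Perturbation Analysis (IPA) keeps two tandem traffic lights coordinated when it runs on one sample path, with the clocks never reset. The upstream plan and the downstream green split are fixed. The downstream cycle length is tuned with Robbins--Monro steps $\gamma_k$ from estimates with arbitrarily small, nonzero measurement noise. Traffic follows an undersaturated Stochastic Flow Model with finite-range dependence and arrival rates that are Lipschitz in the mean. We prove that coordination is lost almost surely, even from a perfect green wave. If the bounds on the cycle are incommensurate with the upstream cycle, the iterates converge to the shortest allowed cycle and the average cost converges to that of uncoordinated lights. No offset correction of size $O(\gamma_k)$ prevents this. In contrast, for long observation windows, an IPA offset correction with gain slightly above $\gamma_k\log k$ retains a nondegenerate green wave with probability close to one, if started nearby with small steps.
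\end{abstract}

\section{Introduction}

Two traffic lights on the same road are coupled by the platoons that the first sends to the second. If they share a cycle length and their offset is right, the platoons arrive on GREEN. Such a \emph{green wave} is a classical goal of Traffic Light Control (TLC); see, e.g., \citet{BN67}. It is also fragile, since any difference between the cycle lengths accumulates in the offset.

Infinitesimal Perturbation Analysis (IPA) of a Stochastic Flow Model (SFM) was applied to a single intersection by \citet{PHF05}. \citet{GC12} derived IPA estimators for two intersections in tandem and used them in a gradient iteration on the GREEN durations. In their simulations the optimized cycle lengths are nearly equal, and when the downstream cycle is varied the cost is smallest at the upstream value. \citet{CC23} extended the approach to arteries with transit delays, with green waves as an explicit aim. \citet{SW15} used IPA to regulate the splits of two lights with fixed cycles.

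The cost in \citet{GC12} is defined for a prescribed initial state, which includes the clocks of the lights. A controller in the street has only one sample path, and each observation window inherits its clocks from the previous one. \emph{Does the iteration keep a green wave when it is run in this way?} We have not found this question in the literature. For ordinary queues, inheriting the state is harmless under suitable conditions \citep{CR93,LG94,KV96}, essentially because the system forgets its initial state when the parameter is frozen. Two clocks never forget their offset, so these results do not apply.

We answer the question for the tuning of the downstream cycle length, with the upstream plan and the downstream split fixed. We assume undersaturated, mildly regular traffic, decreasing steps $\gamma_k$, and some measurement noise (Assumptions~\ref{a1} and~\ref{a2}).

\begin{itemize}
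\item Almost surely the iteration abandons the common cycle. If the bounds on the cycle are incommensurate with the upstream cycle, it converges to the shortest allowed cycle and incurs the cost of uncoordinated lights (Theorem~\ref{t1}). This cost can exceed that of the green wave by an arbitrary factor. The conclusion survives every causal offset correction of size $O(\gamma_k)$. In particular, it does not help to tune the offset as a second parameter with the same steps.
\item An IPA offset correction with gain $\beta_k$, where $\gamma_k\log k\ll\beta_k\ll\sqrt{\gamma_k}$, does retain a nondegenerate green wave. This is a local result, valid for long windows and small initial steps (Theorem~\ref{t2}). The required gain is thus located up to a logarithmic factor.
\end{itemize}

The proofs reduce the iteration near a rational cycle ratio to a pendulum with a constant torque. This reduction is standard in the theory of capture into resonance \citep{AKN06}. Noise-induced escape from a resonance zone was studied for a driven oscillator by \citet{LNP15}, and cycle slipping in phase-locked loops by \citet{Vit63}. Our offset correction plays the role of the proportional term of such a loop. We also borrow the pseudotrajectory viewpoint of \citet{Ben99}. What we add is an almost sure result for decreasing steps that handles all resonances at once, for a merely Lipschitz mean field (Proposition~\ref{p1}).

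Section 2 formulates the on-line problem and Section 3 analyzes the IPA estimators. Sections 4 and 5 prove the two theorems. Section 6 gives examples and Section 7 concludes.

\section{Problem Formulation}

We use the layout of \citet{GC12}. Intersection $I_1$ feeds road 3 of intersection $I_2$, road 4 is the side road of $I_2$, and there is no blocking. Intersection $I_1$ runs a fixed plan with cycle length $C$. It therefore enters the problem only through the arrival rates $\alpha(t)=(\alpha_3(t),\alpha_4(t))$, $t\in\mathbb{R}$, which are piecewise continuous random processes.

The lights at $I_2$ follow an increasing \emph{clock} $\psi(t)$. Road 3 has GREEN when the fractional part of $\psi(t)$ lies in $[0,\lambda)$, and road 4 has GREEN otherwise. The split $\lambda\in(0,1)$ is fixed. A clock of speed $1/c$ gives the GREEN durations $\theta_3=\lambda c$ and $\theta_4=(1-\lambda)c$. With saturation rates $\mu_n$, the queue contents obey
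\[
\dot x_n(t)=\begin{cases}
\alpha_n(t)&\text{on RED},\\
\alpha_n(t)-\mu_n&\text{on GREEN, if }x_n(t)>0,\\
0&\text{otherwise}.
\end{cases}
\]
Fix bounds $0<c_{\min}<C<c_{\max}$ and a compact interval $\I\subset(0,\infty)$ whose interior contains $[c_{\min},c_{\max}]$. A piecewise linear clock is \emph{admissible} if $1/\dot\psi\in\I$.

\begin{assum}\label{a1}
\begin{enumerate}
\item[(i)] The law of $\alpha$ is invariant under a time shift by $C$. For some $d\ge0$ and every $t$, the restrictions of $\alpha$ to $(-\infty,t]$ and $[t+d,\infty)$ are independent. Road 3 has positive mean arrival rate.
\item[(ii)] There are constants with $0\le\alpha_n(t)\le\bar\alpha_n<\mu_n$. For every admissible clock, the arrivals at road $n$ during a RED phase and the next GREEN phase are less than $\mu_n$ times the length of that GREEN phase.
\item[(iii)] There is $K$ such that $\E\sup_{|t-s|\le\delta}|\alpha_n(t)-\alpha_n(s)|\le K\delta$ for all $s$ and $\delta>0$.
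\end{enumerate}
\end{assum}

In view of (ii), we take each queue to be empty whenever its RED phase begins. Condition (iii) holds for uniformly Lipschitz rates, as produced by platoon dispersion. It also holds for step functions with boundedly many jumps per cycle, if the jump times have bounded densities. This covers square-wave discharge from $I_1$ with continuously distributed start-up and stopping lags. It excludes jumps at deterministic times.

Fix weights $w_3,w_4>0$ and a window length $T=MC$, where $M$ is a positive integer. For the clock $\psi+t/c$, define
\[
J_M(c,\psi)=\frac1T\sum_{n=3}^4w_n\int_0^T\E\,x_n(t)\,dt .
\]
This function is $1$-periodic in $\psi$, and shift invariance gives
\begin{equation}\label{JM}
J_M(c,\psi)=\frac1M\sum_{j=0}^{M-1}J_1(c,\psi+jC/c).
\end{equation}
Hence neither of the functions
\[
g(\psi)=J_M(C,\psi),\qquad \bar J(c)=\int_0^1J_M(c,\psi)\,d\psi
\]
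depends on $M$. The first is the cost of the common cycle at offset $\psi$, and a green wave is a local minimum of $g$. The second is the \emph{uncoordinated cost}, that of a uniformly random offset.

We now describe the on-line iteration. During window $k$, which is $[kT,(k+1)T)$, the clock runs at speed $1/c_k+\nu_k/T$. Before the first window it runs with the initial cycle length. Writing $\psi_k=\psi(kT)$ and $\Omega(c)=T/c$, the iteration is
\begin{equation}\label{alg}
c_{k+1}=\Pi(c_k-\gamma_kH_k),\qquad \psi_{k+1}=\psi_k+\Omega(c_k)+\nu_k .
\end{equation}
Here $\Pi$ is the projection on $[c_{\min},c_{\max}]$ and $H_k$ is the IPA estimate of $\partial J_M/\partial c$ from window $k$. The term $\nu_k$ is an optional offset correction; the plain gradient iteration has $\nu_k=0$. We also use the IPA estimate $G_k$ of $\partial J_M/\partial\psi$. Both estimates are defined in Section 3. They contain additive measurement errors $e_k$ and $e_k'$, respectively.

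\begin{assum}\label{a2}
\begin{enumerate}
\item[(i)] The steps $\gamma_k>0$ are deterministic and nonincreasing, $\sum\gamma_k^2<\infty$, and $1/\gamma_{k+1}-1/\gamma_k$ is bounded.
\item[(ii)] $T>d+\max\I$.
\item[(iii)] The pairs $(e_k,e'_k)$ are i.i.d., bounded, centered and independent of $\alpha$, and $\sigma^2=\E e_k^2>0$.
\end{enumerate}
\end{assum}

Condition (i) holds for $\gamma_k=\gamma_0(k+1)^{-a}$ with $1/2<a\le1$. It implies $\gamma_{k+1}/\gamma_k=1+O(\gamma_k)$ and $\liminf k\gamma_k>0$.

Let $\F_k$ be generated by the traffic up to time $kT$ and the errors of earlier windows. We require that $\nu_k$ be $\F_k$-measurable, keep the clock admissible, and satisfy $\nu_k=O(\beta_k)$. Here $\beta_k\to0$ is a deterministic sequence with $\gamma_k=O(\beta_k)$ and $\beta_{k+1}=O(\beta_k)$. Throughout, the constants in $O(\cdot)$ are deterministic and independent of $k$, and $\Delta y_k=y_{k+1}-y_k$.

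Finally, let $L_k=T^{-1}\sum_nw_n\int_{kT}^{(k+1)T}x_n(t)\,dt$. The \emph{average cost} of a run is the Ces\`aro limit of $L_k$.

\section{Infinitesimal Perturbation Analysis (IPA)}

\subsection{State and Event Time Derivatives}

A RED phase $[s,\bar s)$ of road $n$ contributes to $x_n(t)$ the amount
\begin{equation}\label{X}
X_n(t;s,\bar s)=\mathbf 1\{t\ge s\}\Big[\int_s^t\alpha_n(u)\,du-\mu_n(t-\bar s)^+\Big]^+ .
\end{equation}
By Assumption~\ref{a1}(ii), $x_n$ is the sum of these contributions over all RED phases. The clearing time $\eta\ge\bar s$ is the unique solution of $\int_s^\eta\alpha_n=\mu_n(\eta-\bar s)$. Since $\bar\alpha_n<\mu_n$, both $X_n$ and $\eta$ are Lipschitz in $(s,\bar s)$, with deterministic constants.

Suppose that the switching times have derivatives $s'$ and $\bar s'$ with respect to a parameter. If $\alpha_n$ is continuous at $s$ and $t\notin\{s,\bar s,\eta\}$, then
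\begin{equation}\label{Xp}
X_n'(t)=-\alpha_n(s)\,s'\,\mathbf 1\{s\le t<\eta\}+\mu_n\,\bar s'\,\mathbf 1\{\bar s\le t<\eta\}.
\end{equation}
These are the rules of \citet{GC12} for the start of a non-empty period, a switch to GREEN, and the end of the period.

For the clock $\psi+(t-kT)/c$, a switching time $\tau$ satisfies
\begin{equation}\label{tau}
\partial\tau/\partial c=(\tau-kT)/c,\qquad \partial\tau/\partial\psi=-c.
\end{equation}
If the window starts with a GREEN phase of road 3, the first expression is the combination $\lambda\zeta+(1-\lambda)\rho$ of the two switching counters of \citet{GC12}.

\subsection{Cost Derivatives}

We define $H_k-e_k$ as $T^{-1}\sum_nw_n\int_{kT}^{(k+1)T}\sum X_n'(t)\,dt$. The inner sum is over RED phases, and \eqref{Xp} is evaluated on the observed path with $\tau'=(\tau-kT)/c_k$. We define $G_k-e_k'$ in the same way with $\tau'=-c_k$. The same rule is applied to a queue already present at time $kT$, which avoids a boundary bias. Both estimates are bounded and $\F_{k+1}$-measurable.

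\begin{lem}\label{l1}
The derivatives $h=\partial J_M/\partial c$ and $\kappa=\partial J_M/\partial\psi$ exist and are Lipschitz on $\I\times\mathbb{R}$, for every $M\ge1$. Under Assumption~\ref{a2}, if $(Y_k,F)$ is any of the pairs $(H_k,h)$, $(G_k,\kappa)$, $(L_k,J_M)$, then
\[
\E\big[Y_{k+1}-F(c_{k+1},\psi_{k+1})\,\big|\,\F_k,e_k\big]=O(\beta_k).
\]
\end{lem}

\begin{proof}
By Assumption~\ref{a1}(iii), $\alpha_n$ is almost surely continuous at any given time. Dominated convergence in \eqref{X}--\eqref{tau} shows that $h$ and $\kappa$ exist and are the means of the two estimates under a deterministic clock of constant speed.

Consider two clocks whose corresponding switching times, and event time derivatives, differ by at most $\delta$. The intersections of $[s,\eta)$ and $[\bar s,\eta)$ with the window have lengths that are Lipschitz in $(s,\bar s)$. Hence the error-free estimates, and the costs, differ by at most a constant times
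\begin{equation}\label{cmp}
\delta+\sum_n\sum_{s}\ \sup_{|t-s|\le\delta}|\alpha_n(t)-\alpha_n(s)| .
\end{equation}
Here $s$ runs over the RED starts of the first clock that lie in the window or at most $\max\I$ before it. Their number is bounded. For deterministic clocks, \eqref{cmp} has mean $O(\delta)$, so $h$ and $\kappa$ are Lipschitz.

For window $k+1$, take as the first clock $\psi_{k+1}+(t-(k+1)T)/c_k$, which is $\F_k$-measurable, and as the second the actual clock. We may use a deterministic $\delta=O(\beta_k)$. For large $k$, Assumption~\ref{a2}(ii) implies that both \eqref{cmp} and the quantities computed with the first clock involve only traffic after time $kT+d$. That traffic is independent of $(\F_k,e_k)$. Thus \eqref{cmp} has conditional mean $O(\beta_k)$, and the quantity computed with the first clock has conditional mean $F(c_k,\psi_{k+1})=F(c_{k+1},\psi_{k+1})+O(\gamma_k)$. The errors of window $k+1$ have conditional mean zero.
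\end{proof}

\begin{lem}\label{l2}
For each pair in Lemma~\ref{l1},
\begin{equation}\label{dec}
Y_k=F(c_k,\psi_k)+\xi_k+r_k-r_{k+1}+O(\beta_k),
\end{equation}
where $r_k$ is bounded and $\F_k$-measurable, and $\xi_k$ is bounded and $\F_{k+1}$-measurable with $\E[\xi_k|\F_k]=0$. For $Y_k=H_k$ and large $k$, we have $\E[\xi_k^2|\F_k]\ge\sigma^2/2$.
\end{lem}

\begin{proof}
Put $D_k=Y_k-F(c_k,\psi_k)$, $r_k=\E[D_k|\F_k]$ and
\[
\xi_k=D_k-r_k+r_{k+1}-\E[r_{k+1}|\F_k].
\]
Lemma~\ref{l1} gives $\E[r_{k+1}|\F_k,e_k]=O(\beta_k)$, and \eqref{dec} follows. For $Y_k=H_k$ it also gives $\E[\xi_ke_k|\F_k]=\sigma^2+O(\beta_k)$. The variance bound follows by Cauchy--Schwarz.
\end{proof}

The mean of $h(c,\cdot)$ over one period is $\bar J'(c)$. Its sign does not depend on the traffic or the weights.

\begin{lem}\label{l3}
$\bar J'(c)>0$ for all $c\in[c_{\min},c_{\max}]$.
\end{lem}

\begin{proof}
For a RED phase $[s,s+\ell)$ with clearing time $\eta$, \eqref{Xp} gives
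\[
\frac{\partial}{\partial\ell}\int X_n(t;s,s+\ell)\,dt=\mu_n(\eta-s-\ell)=\int_s^\eta\alpha_n .
\]
Let $N_n(\ell)$ be the expectation of this quantity, averaged over $s\in[0,C]$. It is continuous and nondecreasing, $N_n(0)=0$, and $N_3(\ell)>0$ for $\ell>0$.

When $\psi$ is uniform, the RED starts of each road have constant intensity $1/c$. By shift invariance, $\bar J(c)=c^{-1}\sum_nw_n\int_0^{\ell_n}N_n(\ell)\,d\ell$, where $\ell_3=(1-\lambda)c$ and $\ell_4=\lambda c$. Therefore
\[
\bar J'(c)=\frac1{c^2}\sum_nw_n\int_0^{\ell_n}\big(N_n(\ell_n)-N_n(\ell)\big)\,d\ell>0 .\qedhere
\]
\end{proof}

\section{Loss of the Green Wave}

\begin{thm}\label{t1}
Let Assumptions~\ref{a1} and~\ref{a2} hold, and let $\nu_k=O(\gamma_k)$. For every initial state $(c_0,\psi_0)$, almost surely:
\begin{enumerate}
\item[(a)] $c_k$ converges to $c_{\min}$ or to $c_{\max}$, and hence not to $C$;
\item[(b)] if $C/c_{\max}$ is irrational, then $c_k\to c_{\min}$;
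\item[(c)] if both $C/c_{\max}$ and $C/c_{\min}$ are irrational, the average cost is $\bar J(c_{\min})$.
\end{enumerate}
\end{thm}

The difficulty lies in the \emph{resonances}, the values of $c$ at which $\Omega(c)$ is rational. They are dense, and at a resonance the clock need not sample all offsets. We shall see in Section 5 that the noise-free iteration can have equilibria there. The next result says that the noisy iteration converges to none of them unless $\bar J'$ vanishes. Its proof uses nothing about queues.

\begin{prop}\label{p1}
Consider \eqref{alg} with adapted $\nu_k=O(\gamma_k)$ and steps as in Assumption~\ref{a2}(i). Let $h$ be any Lipschitz function that is $1$-periodic in $\psi$, and suppose that $(H_k,h)$ satisfies the conclusions of Lemma~\ref{l2} with $\beta_k=\gamma_k$. Put $\bar h(c)=\int_0^1h(c,\psi)\,d\psi$. Then, almost surely, every limit point of $(c_k)$ in $(c_{\min},c_{\max})$ is a zero of $\bar h$. If $\Omega(c_{\max})$ is irrational and $\bar h(c_{\max})>0$, then almost surely $c_k\not\to c_{\max}$.
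\end{prop}

We need a standard maximal inequality.

\begin{lem}\label{l4}
Let $Z_j$ be martingale differences with $|Z_j|\le a_j$, where $a_j,b_j>0$ are deterministic. Put $\Gamma_k=\inf_{j\ge k}b_j/a_j^2$. For each $\delta>0$, with probability at least $1-2e^{-2\delta^2\Gamma_k}$,
\begin{equation}\label{noise}
\Big|\sum_{j=k}^{l-1}Z_j\Big|\le\delta\Big(1+\sum_{j=k}^{l-1}b_j\Big)\qquad\text{for all }l>k.
\end{equation}
\end{lem}

\begin{proof}
Let $t=2\delta\Gamma_k$. Hoeffding's lemma gives $\E[e^{\pm tZ_j}|\F_j]\le e^{t^2a_j^2/2}\le e^{t\delta b_j}$. Apply the maximal inequality to the two positive supermartingales $\exp\big(t\sum_{j=k}^{l-1}(\pm Z_j-\delta b_j)\big)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p1}]
Write $\eps_k=\sqrt{\gamma_k}$. Apply Lemma~\ref{l4} to $Z_j=b_j\xi_j$, once with $b_j=\gamma_j$ and once with $b_j=\eps_j$. In both cases $\sum b_k^4<\infty$, so the failure probabilities are summable. We work on the almost sure event on which, for every $\delta>0$, both bounds \eqref{noise} hold for all large $k$.

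\medskip\noindent\textbf{(1)} \emph{Nonresonant points are crossed in one direction only.}
Let $\Omega(c^\circ)$ be irrational and $m=\bar h(c^\circ)>0$. Approximate $h(c^\circ,\cdot)-m$ uniformly by a trigonometric polynomial of mean zero, and divide its $j$th Fourier coefficient by $1-e^{2\pi ij\Omega(c^\circ)}$. This gives a trigonometric polynomial $S$ with
\begin{equation}\label{cob}
\big|h(c^\circ,\psi)-m-S(\psi)+S(\psi+\Omega(c^\circ))\big|\le m/4 .
\end{equation}
Put $R_k=r_k+S(\psi_k)$. For large $k$ and $c_k$ in a small neighborhood $V$ of $c^\circ$, we get $H_k\ge m/2+\xi_k+R_k-R_{k+1}$.

Suppose that $c^\circ>c_{\min}$. In $V$ the projection can then only lower the iterate. Summation by parts and \eqref{noise} show that, as long as $c_k,\dots,c_{l-1}\in V$,
\[
c_l\le c_k-\frac m4\sum_{j=k}^{l-1}\gamma_j+o(1),
\]
where $o(1)\to0$ as $k\to\infty$, uniformly in $l$. So the iterates neither stay in $V$ forever nor cross it upward infinitely often. This proves the claim about $c_{\max}$. The symmetric statement holds at interior points with $m<0$.

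Since $\Delta c_k\to0$, the limit points form an interval. If it has positive length, its interior points are crossed infinitely often in both directions. Then $\bar h$ vanishes at the nonresonant ones, and hence on the whole interval. It remains to exclude convergence to an interior resonance $c^\circ$ with $\bar h(c^\circ)\ne0$. There are countably many, so we fix one, write $\Omega(c^\circ)=p/q$, and show that $\mathcal A=\{c_k\to c^\circ\}$ has probability zero.

\medskip\noindent\textbf{(2)} \emph{Reduction to a pendulum.}
Now define
\[
\hat h(\psi)=\frac1q\sum_{j=0}^{q-1}h(c^\circ,\psi+jp/q),\qquad
S(\psi)=\frac1q\sum_{j=0}^{q-1}(q-1-j)\,h(c^\circ,\psi+jp/q).
\]
Then $h(c^\circ,\psi)=\hat h(\psi)+S(\psi)-S(\psi+p/q)$. With $R_k=r_k+S(\psi_k)$ and $\phi_k=\psi_k-kp/q$, we obtain
\[
H_k=\hat h(\phi_k)+\xi_k+R_k-R_{k+1}+O(|c_k-c^\circ|+\gamma_k).
\]
Put $f=-\Omega'(c^\circ)\hat h$, $\zeta_k=-\Omega'(c^\circ)\xi_k$ and
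\[
u_k=\Omega(c_k)-p/q-\gamma_k\Omega'(c^\circ)R_k,\qquad v_k=u_k/\eps_k .
\]
When $k$ is large and $|u_k|$ is small, the projection is inactive and
\[
\Delta u_k=\gamma_k(f(\phi_k)+\zeta_k)+O(\gamma_k|u_k|+\gamma_k^2).
\]
Since $\eps_k/\eps_{k+1}=1+O(\gamma_k)$, it follows that
\begin{equation}\label{pend}
\Delta v_k=\eps_k\big(f(\phi_k)+\zeta_k\big)+O(\gamma_k|v_k|+\eps_k^3),\qquad
\Delta\phi_k=\eps_kv_k+O(\gamma_k).
\end{equation}
The force $f$ is Lipschitz and periodic, and its mean, which we now call $m$, is nonzero. Reflecting $(\phi,v)$ if necessary, we assume $m>0$. Let $P(\phi)=\int_0^\phi(f-m)$, a periodic function. On $\mathcal A$ we have $u_k\to0$.

\medskip\noindent\textbf{(3)} \emph{On $\mathcal A$, the sequence $v_k$ is bounded.}
Let $B\ge2+\sup|P|$ and $y_k=v_k-P(\phi_k)/v_k$. By \eqref{pend}, $\Delta v_k=O(\eps_k)$ and
\[
\Delta P(\phi_k)=(f(\phi_k)-m)\eps_kv_k+O(u_k^2+\gamma_k).
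\]
Hence, when $|v_k|\ge B$,
\[
\Delta y_k=\eps_k\big(m+\zeta_k+O(B^{-2}+|u_k|+\eps_k)\big).
\]
Fix $B$ so large that the error term is below $m/2$ for large $k$. We have $|y_k-v_k|\le1$ whenever $|v_k|\ge B-1$. So \eqref{noise} gives, for large $k$,
\begin{equation}\label{run}
v_l\ge v_k-3+\frac m4\sum_{j=k}^{l-1}\eps_j\qquad\text{if }|v_k|,\dots,|v_{l-1}|\ge B .
\end{equation}
Suppose that $v_k\ge B+3$ for some large $k$. By induction, \eqref{run} holds for all $l>k$. Then $u_l\ge\frac m4(l-k)\gamma_l$, which contradicts $u_l\to0$ because $\liminf l\gamma_l>0$.

Also by \eqref{run}, $v_k$ cannot stay below $-B$ forever, and a late excursion below $-B$ stays above $-B-4$. Thus $|v_k|\le B+4$ eventually.

\medskip\noindent\textbf{(4)} \emph{On $\mathcal A$, the sequence $\phi_k$ is bounded.}
Let $a$ minimize $P$. Then $f(a)=m$ and $\int_a^\phi f\ge m(\phi-a)$ for $\phi\ge a$. Consider a solution of $\ddot\phi=f(\phi)$ with $\phi(0)=a$ and $\dot\phi(0)\ge0$. It moves to the right and satisfies $\dot\phi^2\ge2m(\phi-a)$, so $\dot\phi\to\infty$. If $\dot\phi(0)\le0$, the same holds in reversed time. Hence no solution on $\mathbb{R}$ with bounded velocity passes through $a$.

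Suppose that $\phi_k$ is unbounded. Since $\Delta\phi_k\to0$, there are $k_i\to\infty$ with $\phi_{k_i}\to a$ modulo $1$. Interpolate $(\phi_k,v_k)$ linearly at the times $t_k=\sum_{j<k}\eps_j$. Shift time by $t_{k_i}$, and shift $\phi$ by an integer so that its value at time $0$ tends to $a$. By (3) and \eqref{pend}, the resulting paths are uniformly Lipschitz, so a subsequence converges locally uniformly on $\mathbb{R}$. By \eqref{noise} and \eqref{pend}, the limit solves $\dot\phi=v$, $\dot v=f(\phi)$. It has bounded velocity and $\phi(0)=a$, a contradiction.

\medskip\noindent\textbf{(5)} \emph{Almost surely, $(\phi_k,v_k)$ is unbounded.}
Fix a bounded box $\mathcal B\subset\mathbb{R}^2$. For large $k$, \eqref{pend} applies whenever $(\phi_k,v_k)\in\mathcal B$, and $\E[\zeta_k^2|\F_k]\ge\sigma_1^2$ for some $\sigma_1>0$. Let $U(\phi)=-\int_0^\phi f$, and define the modified energy
\[
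\mathcal E_k=\tfrac12v_k^2+U(\phi_k)+A\,u_kf(\phi_k),
\]
with $A>0$ to be chosen. Dropping the index $k$ and writing $f=f(\phi_k)$, we have in $\mathcal B$
\begin{align*}
\Delta(v^2/2)&=\eps v(f+\zeta)+\tfrac12\gamma(f+\zeta)^2+O(\gamma v^2+\eps^3),\\
\Delta U&=-\eps vf+O(\gamma|f|+\gamma v^2+\eps^3),\\
\Delta(uf)&=\gamma f(f+\zeta)+O(\gamma v^2+\eps^3).
\end{align*}
Therefore
\[
\E[\Delta\mathcal E|\F_k]\ge\gamma\big(\tfrac12\sigma_1^2+Af^2-K_1|f|-K_2v^2-O(\eps)\big),
\]
where $K_1,K_2>0$ and $K_1$ does not depend on $A$. Take $A=K_1^2/\sigma_1^2$, so that $Af^2-K_1|f|\ge-\sigma_1^2/4$.

Moreover $\Delta\mathcal E=\eps v\zeta+O(\gamma)$, so $\E[(\Delta\mathcal E)^2|\F_k]\ge\gamma(\sigma_1^2v^2-O(\eps))$. Let $\Lambda=2K_2/\sigma_1^2$. In the second-order expansion of the exponential, the terms in $v^2$ cancel, and for large $k$
\[
\E\big[e^{\Lambda\Delta\mathcal E}\big|\F_k\big]\ge1+\Lambda\gamma\big(\sigma_1^2/4-O(\eps)\big)\ge1+\Lambda\gamma\sigma_1^2/8 .
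\]
Fix a large $k_0$, and let $\tau$ be the first $k\ge k_0$ with $(\phi_k,v_k)\notin\mathcal B$. On $\{\tau>k_0\}$, the process $e^{\Lambda\mathcal E_k}$ stopped at $\tau$ lies between two positive constants. Summing its expected increments gives $\E\sum_{k_0\le k<\tau}\gamma_k<\infty$. Since $\sum\gamma_k=\infty$, we get $\tau<\infty$ almost surely.

A countable union over $\mathcal B$ and $k_0$ proves (5). Together with (3) and (4), this shows that $\mathcal A$ has probability zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
By Lemmas~\ref{l1}--\ref{l3}, Proposition~\ref{p1} applies with $\bar h=\bar J'>0$. The limit points of $(c_k)$ form an interval that misses $(c_{\min},c_{\max})$. This gives (a), and (b) follows because $\Omega(c)=MC/c$.

For (c), apply \eqref{dec} to $L_k$. By the strong law for bounded martingale differences, $L_k-J_M(c_k,\psi_k)$ has Ces\`aro limit zero. Given $\delta>0$, the construction in \eqref{cob} applied to $J_M(c_{\min},\cdot)$ yields a trigonometric polynomial $S$ such that, for large $k$,
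\[
\big|J_M(c_k,\psi_k)-\bar J(c_{\min})-S(\psi_k)+S(\psi_{k+1})\big|\le\delta .
\]
Average over $k$ and let $\delta\to0$.
\end{proof}

\section{Retention of the Green Wave}

Call $\psi^\circ$ a \emph{nondegenerate green wave} if $g'(\psi^\circ)=0$ and the difference quotients of $g'$ are bounded below by a positive constant near $\psi^\circ$. Differentiating \eqref{JM} gives
\begin{equation}\label{hC}
h(C,\psi)=\frac{\partial J_1}{\partial c}(C,\psi)-\frac{M-1}{2C}\,g'(\psi).
\end{equation}
The first term is Lipschitz and does not depend on $M$. So there is $M_0$ such that, for $M\ge M_0$, the function $h(C,\cdot)$ has difference quotients at most $-1$ on a fixed open neighborhood of $\psi^\circ$, and has a zero $\psi^*$ there. This zero satisfies
\[
\psi^*=\psi^\circ+O(1/M),\qquad g(\psi^*)=g(\psi^\circ)+O(1/M^2).
\]
Thus $(C,\psi^*)$ is an equilibrium of the noise-free iteration, and its cost is nearly that of the green wave.

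\subsection{Instability without Correction}

In the smooth case, this equilibrium is unstable even without noise.

\begin{prop}\label{p2}
Suppose that $J_1$ is $C^2$ near $(C,\psi^\circ)$, where $\psi^\circ$ is a nondegenerate green wave. For all large $M$, the point $c=C$ is a strict local minimum of $J_M(\cdot,\psi^*)$. Nevertheless, for every $\gamma>0$, the point $(C,\psi^*)$ is an unstable fixed point of the map
\[
(c,\psi)\mapsto\big(c-\gamma h(c,\psi),\ \psi+\Omega(c)\bmod1\big).
\]
\end{prop}

\begin{proof}
Let $Q=M^2g''(\psi^*)/C^2$. Differentiating \eqref{JM} twice gives, at $(C,\psi^*)$,
\[
\partial_ch=Q/3+O(M),\qquad (M/C)\,\partial_\psi h=-Q/2+O(M).
\]
The first relation proves the first claim. Since $\Omega'(C)=-M/C$, the Jacobian determinant of the map is
\[
1-\gamma\,\partial_ch-\gamma(M/C)\,\partial_\psi h=1+\gamma\big(Q/6+O(M)\big)>1 .
\]
So one eigenvalue lies outside the unit circle.
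\end{proof}

The same point therefore attracts the noise-free iteration with small steps if the clock is reset to $\psi^*$ in every window, and is unstable if it is not.

\subsection{Offset Correction with a Larger Gain}

\begin{thm}\label{t2}
Let Assumptions~\ref{a1} and~\ref{a2} hold, let $\psi^\circ$ be a nondegenerate green wave, and let $M\ge M_0$. Use the correction $\nu_k=-\beta_kG_{k-1}$, where
\[
\frac{\beta_k}{\gamma_k\log k}\to\infty,\qquad\frac{\beta_k}{\sqrt{\gamma_k}}\to0,\qquad\frac{\beta_{k+1}}{\beta_k}=1+O(\gamma_k).
\]
There is $\rho>0$ with the following property. Start the iteration at index $k_0$, with $G_{k_0-1}=0$, from any state with $|\psi_{k_0}-\psi^*|\le\rho$ and $|c_{k_0}-C|\le\rho\sqrt{\gamma_{k_0}}$. Then, with a probability that tends to one as $k_0\to\infty$, we have $c_k\to C$ and $\psi_k\to\psi^*$ modulo $1$, and the average cost is $g(\psi^*)$.
\end{thm}

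One valid choice is $\beta_k=\gamma_k\log^2k$. If instead $\beta_k$ is any constant multiple of $\gamma_k$, Theorem~\ref{t1} shows that the same event has probability zero.

\begin{proof}
\textbf{(1)} \emph{Reduction to a damped pendulum.}
Let $(\xi_k,r_k)$ and $(\xi'_k,r'_k)$ be the terms of \eqref{dec} for $H_k$ and $G_k$. Put $R'_k=r'_k+G_{k-1}$, which is bounded and $\F_k$-measurable. Then
\[
G_{k-1}=\kappa(c_k,\psi_k)+\xi_k'+R'_k-R'_{k+1}+O(\beta_k).
\]
With $\eps_k=\sqrt{\gamma_k}$, define
\begin{align*}
\phi_k&=\psi_k-(k-k_0)M-\psi^*-\beta_kR_k',\\
\eps_kv_k&=\Omega(c_k)-M-\beta_kg'(\psi^*)-\gamma_k\Omega'(C)r_k .
\end{align*}
Also put $\zeta_k=(M/C)\xi_k$ and
\[
f(\phi)=(M/C)\,h(C,\psi^*+\phi),\qquad\chi(\phi)=g'(\psi^*+\phi)-g'(\psi^*).
\]
For small $\rho_0$, both $-f(\phi)/\phi$ and $\chi(\phi)/\phi$ lie between two positive constants on $0<|\phi|\le2\rho_0$.

Let $\mathcal B=\{|\phi|\le\rho_0,\ |v|\le1\}$ and take $k_0$ large. In $\mathcal B$ we have $c_k-C=O(\eps_k)$, so the projection is inactive. Using $\kappa(C,\cdot)=g'$, $\beta_k=o(\eps_k)$ and $\Delta\beta_k=O(\beta_k\gamma_k)$, we obtain
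\[
\Delta v=\eps(f+\zeta)+O(\gamma),\qquad\Delta\phi=\eps v-\beta(\chi+\xi')+O(\beta\eps).
\]
Both remainders are $o(\beta)$. These bounds and those below are deterministic and uniform in $k_0$.

\medskip\noindent\textbf{(2)} \emph{A Lyapunov function.}
For a small $a>0$, let
\[
W_k=\tfrac12v_k^2-\int_0^{\phi_k}f-a\,\frac{\beta_k}{\eps_k}\,v_k\phi_k .
\]
For large $k$ this is comparable to $v_k^2+\phi_k^2$ on $2\mathcal B$. In $\mathcal B$ we have $\Delta(v\phi)=\eps(v^2+\phi f+\phi\zeta)+O(\beta)$ and $\Delta(\beta/\eps)=o(\beta)$. Hence
\[
\Delta W=\beta\big(f\chi-a\phi f-av^2+o(1)\big)+Z,\qquad Z=\eps v\zeta+\beta f\xi'-a\beta\phi\zeta .
\]
The product $f\chi$ is at most a negative multiple of $\phi^2$. So, for small $a$, there is $a_1>0$ such that in $\mathcal B$
\begin{equation}\label{lyap}
\Delta W_k\le-\beta_k\big(a_1W_k-o(1)\big)+Z_k .
\end{equation}
Set $Z_k=0$ from the first exit from $\mathcal B$ onward. The $Z_k$ are martingale differences of size $O(\eps_k)$.

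\medskip\noindent\textbf{(3)} \emph{Convergence.}
Fix $\omega>0$. Call $k$ \emph{good} if \eqref{noise} holds with $b_j=\beta_j$ and $\delta=\min(\omega/2,a_1\omega/4)$. Here $\Gamma_k/\log k\to\infty$. By Lemma~\ref{l4}, the probability that $k$ is not good has a summable bound that does not depend on $k_0$.

Let $k$ be large and good. If the process has not left $\mathcal B$ before time $l$, and $W_k,\dots,W_{l-1}\ge\omega$, then \eqref{lyap} gives
\[
W_l\le W_k+\frac\omega2-\frac{a_1\omega}2\sum_{j=k}^{l-1}\beta_j .
\]
Since $\Delta W_k=o(1)$, an excursion above $\omega$ that starts at such a $k$ stays below $2\omega$. Since $\sum\beta_j=\infty$, the process cannot remain in $\mathcal B$ with $W\ge\omega$ forever.

Choose $\omega_0$ so small that $W\le2\omega_0$ confines a point of $2\mathcal B$ to $\frac12\mathcal B$. Choose $\rho$ so that $W_{k_0}<\omega_0$ for large $k_0$. With probability tending to one, all $k\ge k_0$ are good for $\omega_0$, and then the process never leaves $\mathcal B$. On that event, the Borel--Cantelli lemma and the preceding argument give $\limsup W_k\le2\omega$ almost surely, for every $\omega>0$. Thus $(\phi_k,v_k)\to0$. The claim about the average cost follows from \eqref{dec} for $L_k$, since $J_M(c_k,\psi_k)\to g(\psi^*)$.
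\end{proof}

\section{Examples}

In both examples, $C=44$, $\lambda=1/2$, $\mu_3=\mu_4=1$, $\alpha_4=1/4$ and $\I=[29,51]$. The bounds $c_{\min}\in(30,31)$ and $c_{\max}\in(49,50)$ are irrational.

\medskip\noindent\textbf{(1)} \emph{The loss can be arbitrarily large.}
Let $\alpha_3$ have period $44$, with $\alpha_3(t)=\frac12\sin^2(\pi t/22)$ on $[0,22]$ and $\alpha_3=0$ on $[22,44]$. At most $12.75$ vehicles arrive on either road in $51$ seconds, while every GREEN phase can serve $14.5$. So Assumption~\ref{a1} holds.

At $c=44$ and $\psi=0$, queue 3 is always empty. In the notation of Lemma~\ref{l3}, $N_4(\ell)=\ell/3$ and $N_3(\ell)\ge\ell/8$. Hence
\[
g(0)=\frac{11}6w_4,\qquad\bar J(c)\ge\Big(\frac{w_3}{64}+\frac{w_4}{24}\Big)c .
\]
For $(w_3,w_4)=(10,1)$, leaving the lights alone costs $11/6$. Starting the plain iteration from this very plan gives, by Theorem~\ref{t1}, an average cost above $5.9$. The ratio is unbounded as $w_3/w_4\to\infty$.

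\medskip\noindent\textbf{(2)} \emph{A nondegenerate green wave.}
Let $\alpha_3(t)=\frac14+b\cos\omega t$, with $\omega=2\pi/44$ and small $b>0$. By the implicit function theorem, $g$ is jointly smooth in $(\psi,b)$. At $b=0$ it is constant in $\psi$, and each queue lasts $\ell=88/3$ seconds. By \eqref{X}, $\partial g/\partial b$ at $b=0$ is a sinusoid in $\psi$ with amplitude
\[
\frac{w_3}{C}\Big|\int_0^\ell(\ell-t)e^{i\omega t}\,dt\Big|\ge\frac{w_3}{C}\,\frac{\omega\ell-\sin\omega\ell}{\omega^2}>0 .
\]
So $g$ has a nondegenerate minimum for small $b$, and both theorems apply to this traffic.

\section{Conclusions and Future Work}

On a single sample path, a change of cycle length alters the offset in all later windows, and the IPA derivative of one window does not account for this. Under our assumptions, the plain iteration ends up minimizing the uncoordinated cost when the cycle bounds are incommensurate with the upstream cycle. An offset correction must have a gain of larger order than $\gamma_k$ to change this. Slightly more than a logarithmic factor is enough locally.

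The results concern one tuned cycle length. They do not cover the simulations of \citet{GC12}, which tune up to four GREEN durations and use Poisson arrivals and equal saturation rates. Theorem~\ref{t1} is also asymptotic and gives no bound on the time at which coordination is lost. It remains open to estimate that time, to determine the exact critical gain, and to treat simultaneous tuning of splits or of several intersections.

\end{document}
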